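\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{The Fairness Frontier of Sequential Strategic Classification\\ under Unequal Depreciation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic classification an agent can meet a test by improving or by gaming, and gaming is usually cheaper. A sequence of classifiers can still induce improvement, because skill persists while gaming must be paid for at every test. Huang, Alkarmi and Liu asked what such designs do to fairness and welfare when skill depreciates at different rates in different groups. We answer this question for farsighted agents and all group-blind dynamic mechanisms. We characterize the achievable profiles of welfare and improvement exactly, by explicit linear inequalities. Inducing one group to improve forces a welfare advantage for every group with better retention. Designs under which agents never stop improving make this advantage as large as it can be: per unit of improvement guaranteed to all groups, their welfare gap grows without bound as agents become patient. In contrast, the smallest possible gap is always below $\pi^2/6-1$, and this constant is sharp. The smallest gap is attained, without gaming, by an explicit sequence of selective classifiers whose thresholds fall and whose abstention rates rise. The same sequence gives every group more than $6/\pi^2$ of the improvement obtainable from a mechanism built for that group alone, and no larger constant is possible.
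\end{abstract}

\section{Introduction}\label{sec:intro}

People who know how they will be assessed can acquire the skill being tested, or they can produce only its appearance. A trainee facing a licensing exam, for example, can learn the material or memorize leaked answers. Strategic classification studies how to design decision rules for such agents \cite{hardt,kr}. When \emph{gaming} and \emph{improvement} have the same effect on a test and gaming is cheaper, no single test induces improvement. Repeated testing can, since one act of improvement helps on many later tests \cite{harris}. Huang, Alkarmi and Liu \cite{hal} build on this with a ladder of selective classifiers, each of which promotes the agent, demotes it, or abstains. They show that gradually rising thresholds can make a myopic honest agent better off than a myopic cheater. In \cite{hal2} they obtain conditions under which a farsighted agent with known parameters climbs honestly.

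These designs rely on retention of skill, and retention is unequal. A trainee who uses a skill every day keeps it longer than one who has no chance to practice. A single test treats the two alike, but a ladder does not. The conclusion of \cite{hal} leaves open how farsighted agents behave and how fairness and welfare are affected, and singles out group differences in depreciation as a new source of unfairness.

One might expect this to be the familiar problem of unequal costs \cite{hu,milli}. An agent with retention factor $\gamma$, discount factor $\beta$ and improvement cost $c^+$ pays an effective cost $(1-\beta\gamma)c^+$ per step to hold a unit of skill. When costs vary by a factor $K$, standard screening arguments give a welfare gap of order $\ln K$. We show that this prediction is correct for designs that keep agents improving at every step, and wrong in general. A burst of improvement costs every group the same, so a principal who asks for bursts could remove the gap altogether if gaming were impossible. With gaming, a burst must be verified by several tests. A group with better retention can then buy less skill, game the first few tests, and let its slower decay carry it through the rest. This one deviation determines how much inequality is unavoidable. Earlier work is discussed further in Appendix~\ref{app:related}.

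Our contributions are the following.
\begin{enumerate}
\item We characterize all profiles of welfare and improvement that a group-blind mechanism can induce without gaming, allowing groups to differ in retention and in both costs (Theorem~\ref{thm:frontier}). With a common gaming cost, tolerating gaming adds no further profiles.
\item For groups that differ in retention, we find the exact minimum welfare gap per unit of guaranteed improvement. Its supremum over all parameters is $\pi^2/6-1$. Designs that keep agents improving lie at the opposite extreme, with a gap of at least $\ln K$ (Theorems~\ref{thm:slope} and~\ref{thm:main}).
\item We show that all groups can simultaneously be given a fraction $6/\pi^2\approx0.61$ of their individually optimal improvement, or $e^{1-\pi^2/6}\approx0.52$ under demographic parity without gaming. Both constants are sharp (Theorem~\ref{thm:main}).
\item We construct an optimal sequence of selective classifiers. It can be repeated to sustain skill in the long term, and its improvement guarantee extends to log-concave forgetting curves (Theorems~\ref{thm:design}--\ref{thm:curves}).
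\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

We take the farsighted agent of \cite{hal} and let its parameters be private.

\paragraph{Agent}
Time is indexed by $t=0,1,\dots$, and all agents discount by $\beta\in(0,1)$. A \emph{group} is a type $\theta=(\gamma,c^+,c^-)$, with retention factor $\gamma\in(0,1]$ and unit costs $0<c^-<c^+$. We write $\rho:=c^+/c^->1$, and add a subscript $\theta$ when needed. The population is an arbitrary set $\Theta$ of groups. At step $t$ the agent chooses improvement $a_t^+\ge0$ and gaming $a_t^-\ge0$. Its hidden attribute evolves by
\[
X_0=0,\qquad \tilde X_t=X_t+a_t^+,\qquad X_{t+1}=\gamma\tilde X_t,
\]
and it submits a feature $Z_t\in[0,\tilde X_t+a_t^-]$.

In \cite{hal} the feature always equals the upper end of this interval. We let a test taker answer below its ability, so that the principal cannot punish an agent for remembering too much. Only our impossibility results use this option.

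\begin{assumption}\label{asm}
Every group satisfies $(1-\beta\gamma)c^+\le c^-$, that is, $\beta\gamma\ge q_*:=1-1/\rho$.
\end{assumption}
A group that violates this condition never improves under any design \cite{hal2}, since it can reproduce a unit of improvement by gaming at total cost $c^-/(1-\beta\gamma)<c^+$.

\paragraph{Classifier}
A \emph{selective classifier} abstains with some probability $h$, leaving the agent's level unchanged. Otherwise it promotes the agent with probability $\eta(Z_t)$ and demotes it with probability $1-\eta(Z_t)$. Levels move by one and stay in $\{1,\dots,I\}$. The agent starts at $i_0=1$ and earns $r(i_{t+1}-1)$ at step $t$; we have subtracted the reward of the lowest level.

Our impossibility results cover a much larger class. A \emph{mechanism} may first let the agent choose among several tracks. At each step it observes $Z_t$ and draws a public signal and a reward $R_t\in[0,R]$, from a distribution that may depend on the whole observed history. The principal commits to the mechanism, which is \emph{group-blind}: it does not observe $\theta$. Every ladder is a mechanism with $R=r(I-1)$. Let $W:=R/(1-\beta)$.

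\paragraph{Agent policy}
The agent may randomize and may use its whole history. It maximizes
\[
U=\E\sum_{t\ge0}\beta^t\big(R_t-c^+a_t^+-c^-a_t^-\big).
\]
An \emph{outcome} is a mechanism together with an optimal policy for each group. A policy is \emph{honest} if $a_t^-=0$ and $Z_t=\tilde X_t$ for all $t$ almost surely. An outcome is honest if all its policies are.

\paragraph{Welfare and improvement}
The \emph{profile} of an outcome is the pair of functions $(u,\phi)$ on $\Theta$. The \emph{welfare} $u(\theta)$ is the optimal value of $U$. The \emph{improvement}, measured in units of cost, is
\begin{equation}\label{eq:phi}
\phi(\theta):=c^+\,\E\sum_t\beta^ta_t^+=(1-\beta\gamma)c^+\,\E\sum_t\beta^t\tilde X_t .
\end{equation}
Thus, for each group, $\phi$ is proportional to the discounted true attribute.

\section{Optimal Imitation and Reduction to a Static Problem}\label{sec:frontier}

A group-blind mechanism is constrained by each group's ability to imitate the others. We first compute the cost of imitating a single unit of improvement. We then show that these costs capture every constraint.

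\subsection{The Optimal Imitation Policy}

For $q\in(0,1)$, define
\begin{equation}\label{eq:omega}
S_t(q):=\sum_{j=0}^{t-1}q^j,\qquad
\omega_t(q):=\min\Big\{1,\frac{(\rho-S_t(q))_+}{q^t}\Big\}.
\end{equation}
The \emph{payback time} $\tau_\theta$ of a group is the random nonnegative integer with
\begin{equation}\label{eq:tau}
\mathbb P(\tau_\theta=t)=\frac{(\beta\gamma)^t\omega_t(\beta\gamma)}{\rho},
\qquad\text{equivalently}\qquad
\mathbb P(\tau_\theta\ge t)=\Big(1-\frac{S_t(\beta\gamma)}{\rho}\Big)_+ .
\end{equation}
To interpret it, note that a test which pays more than $c^-$ per unit of feature invites gaming. The fastest way to repay a unit of improvement is therefore to pay at rate $c^-$ on its decaying remainder until $c^+$ has been returned. The law of $\tau_\theta$ records the share of the repayment made at each step.

Let $m_\theta(\lambda)$ be the least discounted cost at which group $\theta$ can achieve $Z_t\ge\lambda^t$ for all $t$.

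\begin{lemma}\label{lem:imitation}
For $\lambda\in(0,1]$, the minimum is attained and
\[
m_\theta(\lambda)=
\begin{cases}
c^+\,\dfrac{1-\beta\gamma}{1-\beta\lambda}, & \lambda\ge\gamma,\\[8pt]
c^+\,\E\big[(\lambda/\gamma)^{\tau_\theta}\big], & \lambda\le\gamma .
\end{cases}
\]
Moreover, achieving $Z_t\ge\lambda^t$ only for $t<n$ costs at least $(1-\beta^n)m_\theta(\lambda)$.
\end{lemma}

\subsection{The Achievable Profiles}

\begin{theorem}[Fairness frontier]\label{thm:frontier}
A pair of functions $u,\phi:\Theta\to\mathbb R_{\ge0}$ is the profile of an honest outcome if and only if, for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:frontier}
u(\theta)+\phi(\theta)\le W
\qquad\text{and}\qquad
u(\theta')-u(\theta)\ \ge\ \phi(\theta)\Big(1-\frac{m_{\theta'}(\gamma_\theta)}{c^+_\theta}\Big).
\end{equation}
If all groups have the same gaming cost, then every outcome, honest or not, satisfies \eqref{eq:frontier}.
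\end{theorem}

For finitely many groups, optimizing a linear objective in $(u,\phi)$ over all honest outcomes, under linear fairness constraints, is therefore a linear program with two variables per group. For a single group, the theorem shows that the largest possible improvement is exactly $W$. This is our benchmark below.

\section{Fairness under Unequal Depreciation}\label{sec:fair}

We now fix the costs, assume $\beta>q_*$, and identify a group with its retention factor. The population consists of all groups that can be induced to improve:
\[
\Theta=[\gamma_*,1],\qquad \gamma_*:=q_*/\beta .
\]
Their effective costs vary by the factor
\[
K:=\frac{1-\beta\gamma_*}{1-\beta}=\frac{1}{\rho(1-\beta)},
\]
which tends to infinity as agents become patient.

\subsection{Analysis of the welfare gap}

By Theorem~\ref{thm:frontier} and Lemma~\ref{lem:imitation}, every outcome satisfies, for $\gamma<\gamma'$,
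\begin{equation}\label{eq:pair}
\phi(\gamma)\Big(1-\E\big[(\gamma/\gamma')^{\tau_{\gamma'}}\big]\Big)
\ \le\ u(\gamma')-u(\gamma)\ \le\
\phi(\gamma')\,\frac{\beta(\gamma'-\gamma)}{1-\beta\gamma'} .
\end{equation}
Since $\mathbb P(\tau_{\gamma'}\ge1)=1-1/\rho>0$, two groups can have equal welfare only if the one with worse retention never improves. By \eqref{eq:tau}, the coefficient on the left increases with $\rho$ and vanishes as $\rho\downarrow1$. Cheaper gaming thus raises the unavoidable gap, even in outcomes where nobody games.

Call an outcome \emph{steady} if agents never stop improving: for each $\gamma<1$ there is an $\varepsilon>0$ such that $a_t^+\ge\varepsilon X_t$ for all $t$ almost surely. This includes every outcome in which the attributes $\tilde X_t$ never fall. It formalizes the continual effort that incremental thresholding \cite{hal} is designed to produce. Define
\[
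\underline d(\gamma):=\frac{\E\tau_\gamma}{\gamma},\qquad
\overline d(\gamma):=\frac{\beta}{1-\beta\gamma},\qquad
J(\gamma):=\int_{\gamma_*}^{\gamma}\underline d(x)\,dx,\qquad
\Lambda:=1+J(1).
\]

\begin{theorem}\label{thm:slope}
\leavevmode
\begin{enumerate}[(a)]
\item In every outcome, $u$ is nondecreasing and Lipschitz, and $\underline d\,\phi\le u'\le\overline d\,\phi$ almost everywhere.
\item In every steady outcome, $u'=\overline d\,\phi$ almost everywhere.
\item Let $\phi\ge0$ be such that $\phi e^{J}$ is nondecreasing, and put $u(\gamma)=\int_{\gamma_*}^\gamma\underline d\,\phi$. If $u+\phi\le W$, then $(u,\phi)$ is the profile of an honest outcome.
\end{enumerate}
\end{theorem}

Among all outcomes with the same improvement $\phi$, a steady one therefore has the largest welfare gap between every two groups. Our main theorem measures how far apart the two extremes are. An outcome \emph{guarantees} $\phi_0$ if $\phi(\gamma)\ge\phi_0$ for all $\gamma$. It has \emph{parity} if all groups receive the same expected discounted reward.

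\begin{theorem}\label{thm:main}
The constant $\Lambda$ satisfies
\begin{equation}\label{eq:Lambda}
\frac{\pi^2}{6}-\frac1\rho-\frac1K\ \le\ \Lambda\ <\ \frac{\pi^2}{6},
\end{equation}
and the following hold.
\begin{enumerate}[(a)]
\item An outcome that guarantees $\phi_0\ge0$ exists if and only if $\phi_0\le W/\Lambda$. Among such outcomes,
\[
\min\,\big[u(1)-u(\gamma_*)\big]=(\Lambda-1)\phi_0,
\]
and an honest outcome attains the minimum.
\item The largest guarantee of an honest outcome with parity is $We^{1-\Lambda}$. It is attained by an outcome in which every group receives the top reward $R$ at every step.
\item A steady outcome that guarantees $\phi_0$ has $u(1)-u(\gamma_*)\ge\phi_0\ln K$ and $\phi_0\le W/(1+\ln K)$. If it is also honest and has parity, then $\phi_0\le W/K$.
\end{enumerate}
\end{theorem}

Both $\rho$ and $K$ can be made arbitrarily large, so the constants $\pi^2/6-1$, $6/\pi^2$ and $e^{1-\pi^2/6}$ cannot be improved. By (c), steady designs admit no such constants.

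\subsection{A sequence of classifiers: decremental thresholding}

The proof of Theorem~\ref{thm:frontier} uses one track per group. The optimum in Theorem~\ref{thm:main}(a) can be reached more simply, by giving everyone the same sequence of selective classifiers. We describe a version that restarts every $T$ steps, where $T\in\{1,2,\dots,\infty\}$. By convention, $q^\infty=0$ for $q<1$ and $t\bmod\infty=t$.

\begin{definition}[Decremental thresholding]\label{def:design}
There are two levels, with rewards $0$ and $R$. Let
\[
A:=\frac{(1-\beta^T)W}{\Lambda c^+},\qquad
\omega_t^T(q):=\min\Big\{1,\frac{(\rho(1-q^T)-S_t(q))_+}{q^t}\Big\}.
\]
Define the \emph{credit functions}
\[
f_0(z):=c^-\min\{z,A\},\qquad
f_t(z):=c^-\int_0^{\min\{z,A\}}\omega_t^T\big(\beta(y/A)^{1/t}\big)\,dy\quad(1\le t<T),
\]
and extend them with period $T$. Let $M_t:=f_t(A)$ and $L_t:=W-\sum_{s\ge1}\beta^sM_{t+s}$. At step $t$, both levels use the selective classifier with
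\[
h_t:=1-M_t/L_t,\qquad \eta_t(z):=f_t(z)/M_t .
\]
\end{definition}

Lemma~\ref{lem:credit} shows that these are valid probabilities. Each test gives partial credit at a rate of at most $c^-$, up to a threshold that falls during the cycle. Abstention lets the result of a test stand for many steps, so that an early test can be worth much more than one step's reward. For $T=\infty$, the abstention probability is nondecreasing in $t$.

\begin{theorem}\label{thm:design}
Under Definition~\ref{def:design}, it is optimal for every group to be honest, to raise its attribute to $A$ at the start of each cycle, and to exert no other effort. Its improvement is
\[
\phi(\gamma)=\big(1-(\beta\gamma)^T\big)\,W/\Lambda .
\]
For $T=\infty$, this outcome has the largest possible guarantee and the smallest welfare gap compatible with it.
\end{theorem}

\subsection{Analysis of long-term attribute}

With $T=\infty$ the agent trains once and its skill then decays. A finite period amounts to recertification and sustains skill indefinitely. Let $\hat x:=\limsup_{H\to\infty}\frac1H\sum_{t<H}\E\tilde X_t$.

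\begin{theorem}\label{thm:longterm}
Let $\gamma<1$. Every optimal policy under every mechanism has $\hat x\le x^*(\gamma):=R/((1-\gamma)c^+)$. For finite $T$, the outcome of Theorem~\ref{thm:design} has
\[
\hat x=\frac{1-\gamma^T}{\Lambda}\cdot\frac{1-\beta^T}{T(1-\beta)}\cdot x^*(\gamma).
\]
\end{theorem}

Hence every group with $\frac1{1-\gamma}\ll T\ll\frac1{1-\beta}$ keeps, on average, at least a fraction $6/\pi^2-o(1)$ of the most that any mechanism could sustain for it.

\subsection{Other forgetting curves and level-indexed classifiers}

The design does not depend on depreciation being geometric. An agent has \emph{forgetting curve} $g:\{0,1,\dots\}\to[0,1]$, with $g(0)=1$, if $\tilde X_t=\sum_{s\le t}g(t-s)a_s^+$.

\begin{theorem}\label{thm:curves}
Use Definition~\ref{def:design} with $T=\infty$. Consider an agent with improvement cost in $(0,c^+]$, gaming cost at least $c^-$, and a forgetting curve such that $g(t)^{1/t}$ is nonincreasing for $t\ge1$ and $\sum_t\beta^tg(t)>\rho$. This agent has an honest optimal policy, and every optimal policy satisfies $a_0^+\ge W/(\Lambda c^+)$ almost surely.
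\end{theorem}

The monotonicity condition holds for every log-concave curve, including linear decay and skills with a fixed lifetime. Taking $g(t)=\gamma^t$ shows that the improvement guarantee does not depend on tie-breaking for any $\gamma>\gamma_*$.

The classifiers of Definition~\ref{def:design} are indexed by time. If some gaming is tolerated, nearly the same constant is achieved by classifiers indexed by level, as in \cite{hal}. Take $N+1$ levels with reward $r$ per level. The fastest possible climb is worth $W_N:=rS_N(\beta)/(1-\beta)$, so no such ladder induces improvement above $W_N$. For $0\le j<N$, put
\[
\gamma_j:=\sup\{\gamma\in(0,1]:S_j(\beta\gamma)<\rho\},\qquad \mu_j:=A_N\gamma_j^{\,j},
\]
where $A_N$ is chosen so that $c^-\sum_{j<N}\beta^j\mu_j=W_N$. Level $j+1$ promotes if $Z_t\ge\mu_j$ and abstains otherwise. The top level always abstains.

\begin{proposition}\label{prop:ladder}
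On this ladder, every group with $S_N(\beta\gamma)\ge\rho$ has an optimal policy that reaches the top in $N$ steps and has improvement $c^+A_N\ge W_N/(\pi^2/6+1/\rho)$.
\end{proposition}

\section{Numerical Illustration}

The following figures come directly from the formulas above. Take the costs $c^+=0.80$ and $c^-=0.75$ used in \cite{hal}, let $\beta=0.95$, and consider just two groups, $\gamma=0.8$ and $\gamma'=0.9$, with equal improvement $\phi_0$. By Theorem~\ref{thm:frontier}, the smallest welfare gap is $\phi_0/144$. If the first group's attribute never falls, \eqref{eq:steady} shows that the gap is at least $57\phi_0/144$. Lowering the gaming cost to $0.40$ raises the smallest gap about ninefold, to $0.063\phi_0$.

For the full population with $\rho=2$ and $\beta=0.999$, we have $K=500$. A steady design guarantees less than $14\%$ of the single-group optimum, while decremental thresholding with $T=\infty$ guarantees more than $60\%$.

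\section{Conclusion and Limitation}

Unequal depreciation makes some inequality unavoidable in any sequential design that induces improvement. We determined that amount exactly and showed that it stays bounded however widely the effective costs of the groups differ. Reaching it requires letting skill lapse between periods of training. This suits a principal who values total or average skill; we have not characterized the frontier when skill must exceed a floor at every step. The analysis uses the linear costs of \cite{hal} and a common discount factor. We have also not determined the best gap for ladders that are both indexed by level and free of gaming.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Sequential strategic classification.}
Harris, Heidari and Wu \cite{harris} showed that accumulation of effort enlarges the set of behaviors a principal can induce. Xie, Tan and Zhang \cite{xie} study persistent improvement, and Cohen et al.\ \cite{cohen} study manipulation between successive tests. The closest works are \cite{hal,hal2}. The agent model, the use of selective classifiers \cite{elyaniv} for promotion and demotion, and the condition in Assumption~\ref{asm} come from them. Their design theorems fix one retention factor.

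\paragraph{Fairness with strategic agents.}
Hu, Immorlica and Vaughan \cite{hu} and Milli et al.\ \cite{milli} analyze unequal manipulation costs in one-shot classification. More recent work considers fairness when base rates respond to incentives \cite{penn} and when selection changes later scores \cite{jabbari}. Comparing each group's improvement with its optimum in isolation is due to Ahmadi et al.\ \cite{ahmadi}. In a one-shot model with $n$ groups, unequal initial skills and a common improvement capacity, they guarantee a fraction $\Omega(1/n^3)$ and show that more than $1/n$ is impossible in general. When the groups instead differ in depreciation, our fraction does not depend on their number.

\paragraph{Screening and investment.}
Deriving welfare differences from imitation constraints is the standard envelope method \cite{myerson,milgrom}, and the factor $1+\ln K$ is familiar from pricing without a prior \cite{eren}. Carbajal and Ely \cite{carbajal} showed that valuations with kinks lead to a range of payoff slopes. Here the kink is that of $m_\theta(\lambda)$ at $\lambda=\gamma$, and the principal creates it by letting skill decay. The effective cost is Jorgenson's user cost of capital \cite{jorgenson}, and our price sequences are shadow prices for irreversible investment \cite{arrow}. Deterring manipulation by letting acceptance probabilities rise no faster than its cost appears in \cite{braverman,perez}.

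\section{Supplementaries of Section~\ref{sec:frontier}}

\subsection{Auxiliary Lemmas}

We use the following facts, which are immediate from \eqref{eq:omega}. The weight $\omega_t(q)$ is continuous in $q$, is nonincreasing in both $q$ and $t$, and equals $1$ for $q\le q_*$. Also,
\[
q^t\omega_t(q)=\min\{S_{t+1}(q),\rho\}-\min\{S_t(q),\rho\}.
\]
For $q\ge q_*$ these terms sum to $\rho$, which justifies \eqref{eq:tau}. For $q>q_*$, the \emph{pivot} of $q$ is the integer $n\ge1$ with $S_n(q)<\rho\le S_{n+1}(q)$. Then $\omega_t(q)=1$ for $t<n$, $\omega_n(q)\in(0,1]$, and $\omega_t(q)=0$ for $t>n$.

\begin{lemma}\label{lem:tail}
Let $T\le\infty$. Let $(v_t)$ be nonnegative, nonincreasing on $0\le t<T$, and $T$-periodic if $T<\infty$. For $q\in(0,1)$, put $V=\sum_{s\ge0}q^sv_s$. Then, for every $t$,
\[
\sum_{s<t}q^sv_s\ge(1-q^t)V\qquad\text{and}\qquad\sum_{s\ge0}q^sv_{t+s}\le V .
\]
\end{lemma}
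\begin{proof}
The two inequalities are equivalent, and the second is periodic in $t$, so assume $1\le t<T$. The number $(1-q)V$ is the mean of $v_s$ over $s<T$ with weights $q^s$. The mean over $s<t$ is no smaller. Multiplying by $S_t(q)$ gives the first inequality.
\end{proof}

Call $(w_t)$ a \emph{price sequence} for $\theta$ if, for all $t$,
\[
0\le w_t\le c^-\qquad\text{and}\qquad p_t:=\sum_{s\ge0}(\beta\gamma)^sw_{t+s}\le c^+ .
\]

\begin{lemma}\label{lem:price}
For every price sequence and every path of actions,
\[
\sum_t\beta^tw_tZ_t\le\sum_t\beta^t(p_ta_t^++w_ta_t^-)\le\sum_t\beta^t(c^+a_t^++c^-a_t^-).
\]
Equality holds throughout on an honest path that improves only when $p_t=c^+$.
\end{lemma}
\begin{proof}
Substitute $Z_t\le\sum_{s\le t}\gamma^{t-s}a_s^++a_t^-$ and exchange the nonnegative sums.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:imitation}}

Let $q=\beta\gamma$. Take $w_t=(1-q)c^+$ in the case $\lambda\ge\gamma$, and $w_t=c^-\omega_t(q)$ in the case $\lambda\le\gamma$. In both cases $w$ is nonincreasing, $w_t\le c^-$, and $p_0=c^+$. By Lemma~\ref{lem:tail}, it is a price sequence. The sum $m:=\sum_t(\beta\lambda)^tw_t$ equals the claimed value of $m_\theta(\lambda)$. By Lemmas~\ref{lem:price} and~\ref{lem:tail}, meeting the first $n\le\infty$ requirements costs at least
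\[
\sum_{t<n}\beta^tw_t\lambda^t\ge(1-\beta^n)m .
\]

It remains to meet all the requirements at cost $m$. If $\lambda\ge\gamma$, the honest path $\tilde X_t=\lambda^t$ is feasible and costs $m$ by \eqref{eq:phi}. If $\lambda\le\gamma$ and $q=q_*$, gaming $\lambda^t$ at every step costs $m$. If $\lambda\le\gamma$ and $q>q_*$, let $n$ be the pivot of $q$. Improve by $\alpha:=(\lambda/\gamma)^n$ at step $0$, and game $\lambda^t-\alpha\gamma^t\ge0$ at each $t<n$. For $t\ge n$ we have $\alpha\gamma^t\ge\lambda^t$, with equality at $t=n$. The cost is
\[
c^+\alpha+c^-\sum_{t<n}\beta^t(\lambda^t-\alpha\gamma^t)
=\alpha\sum_{t\le n}q^tw_t+\sum_{t\le n}\beta^tw_t(\lambda^t-\alpha\gamma^t)=m. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:frontier}}

\emph{Necessity.} Doing nothing gives $u\ge0$. The sum $u+\phi$ is at most the expected discounted reward, and hence at most $W$.

Let group $\theta'$ simulate the policy of $\theta$, including its choice of track and its hidden attribute. Whenever the simulated agent improves by $a_s^+$, group $\theta'$ starts a copy of its optimal plan for $\lambda=\gamma_\theta$ from Lemma~\ref{lem:imitation}, delayed by $s$ and scaled by $a_s^+$. It also copies the simulated gaming. By linearity, the feature available to it at step $t$ is at least
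\[
\sum_{s\le t}\gamma_\theta^{t-s}a_s^++a_t^- .
\]
It can therefore submit exactly the simulated feature. The observed history then has the same law as it has for $\theta$, and so do the rewards. The copies have expected cost $m_{\theta'}(\gamma_\theta)\phi(\theta)/c_\theta^+$, in place of $\phi(\theta)$. The copied gaming costs both groups the same if it is zero or if their gaming costs agree. Since $u(\theta')$ is at least the utility of this policy, \eqref{eq:frontier} follows.

\emph{Sufficiency.} Offer one track for each $\theta$, and put $P_\theta=u(\theta)+\phi(\theta)$ and $A_\theta=\phi(\theta)/c_\theta^+$. On track $\theta$, the reward at step $t$ is $(1-\beta)P_\theta\le R$ if $Z_s\ge A_\theta\gamma_\theta^s$ for all $s\le t$, and is zero otherwise. Group $\theta$ obtains $u(\theta)$ honestly by choosing its own track and improving by $A_\theta$ at step $0$.

Consider any path on which group $\theta'$ chooses track $\theta$ and first misses the requirement at step $n\le\infty$. By Lemma~\ref{lem:imitation} and \eqref{eq:frontier}, its payoff is at most
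\[
(1-\beta^n)\big(P_\theta-A_\theta m_{\theta'}(\gamma_\theta)\big)\le(1-\beta^n)u(\theta')\le u(\theta').
\]
This includes $\theta'=\theta$. The bound holds on every path, so the honest policies are optimal. \qed

\section{Supplementaries of Section~\ref{sec:fair}}

\subsection{Auxiliary Lemmas}

For $k\in(0,1]$, with $0\ln0=0$, define
\[
\psi(k):=1+\frac{1-k}{k}\ln(1-k)=\sum_{n\ge1}\frac{k^n}{n(n+1)} .
\]
The series shows that $0<\psi(k)\le k\le1$.

\begin{lemma}\label{lem:riemann}
For $\gamma\in[\gamma_*,1]$ and $k=\rho(1-\beta\gamma)$,
\[
\psi(k)\,\overline d(\gamma)-\beta\ \le\ \underline d(\gamma)\ \le\ \psi(k)\,\overline d(\gamma).
\]
\end{lemma}
\begin{proof}
Let $q=\beta\gamma$ and $b=1-k$. Since $S_t(q)/\rho=(1-q^t)/k$, \eqref{eq:tau} gives $k\,\E\tau_\gamma=\sum_{t\ge1}(q^t-b)_+$. Hence
\[
\frac{k(1-q)}{q}\,\E\tau_\gamma=\sum_{t\ge1}\Big(1-\frac b{q^t}\Big)_+(q^{t-1}-q^t).
\]
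The right side is a lower Riemann sum for $y\mapsto(1-b/y)_+$ on $(0,1]$, with mesh $1-q$. This function is nondecreasing, takes values in $[0,k]$, and has integral $k+b\ln b=k\psi(k)$. The sum therefore lies between $k\psi(k)-k(1-q)$ and $k\psi(k)$. Multiply by $\beta/(k(1-q))$.
\end{proof}

\begin{lemma}\label{lem:global}
Let $\gamma_*\le\gamma<\gamma'\le1$ and $\Delta=J(\gamma')-J(\gamma)$. Then
\[
e^{\Delta}\le\frac{1-\beta\gamma}{1-\beta\gamma'}
\qquad\text{and}\qquad
e^{-\Delta}\le\E\big[(\gamma/\gamma')^{\tau_{\gamma'}}\big].
\]
\end{lemma}
\begin{proof}
The first inequality follows by integrating $\underline d\le\overline d$. For the second, consider the polynomial
\[
Q(x):=\E\big[(x/\gamma')^{\tau_{\gamma'}}\big]=\frac1\rho\sum_t(\beta x)^t\omega_t(\beta\gamma').
\]
Fix $x\in[\gamma,\gamma']$. The support of $\tau_x$ contains that of $\tau_{\gamma'}$. On it, put $\ell(t)=\omega_t(\beta\gamma')/\omega_t(\beta x)$. This ratio is $1$ before the pivot of $\beta\gamma'$, at most $1$ at the pivot, and $0$ afterwards. It is thus nonincreasing, so $\tau_x$ and $\ell(\tau_x)$ have nonpositive covariance. Consequently,
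\[
\frac{Q'(x)}{Q(x)}=\frac{\E[\tau_x\ell(\tau_x)]}{x\,\E[\ell(\tau_x)]}\le\frac{\E\tau_x}{x}=\underline d(x).
\]
Integrate over $[\gamma,\gamma']$ and use $Q(\gamma')=1$.
\end{proof}

\begin{lemma}\label{lem:credit}
In Definition~\ref{def:design}, each $f_t$ is nondecreasing, concave and $c^-$-Lipschitz. For every $t$, we have $\sum_{s\ge0}\beta^sM_{t+s}\le W$ and $0<M_t\le L_t$. Moreover, for every adaptive choice of features,
\begin{equation}\label{eq:credit}
\E\sum_t\beta^tR_t=\E\sum_t\beta^tf_t(Z_t).
\end{equation}
\end{lemma}
\begin{proof}
The weight $\omega_t^T(q)\in[0,1]$ is nonincreasing in $q$ and in $t$, and equals $1$ for small $q$. This gives the stated properties of $f_t$ and shows that $M_t>0$. Since $(y/A)^{1/t}$ is nondecreasing in $t$ for $y\le A$, it also shows that $M_t$ is nonincreasing on $0\le t<T$.

For $1\le t<T$, the substitution $y=A(q/\beta)^t$ gives $\beta^tM_t=c^-A\int_0^\beta tq^{t-1}\omega_t^T(q)\,dq$. Using $\omega_t^T\le\omega_t$,
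\begin{align*}
\sum_{t<T}\beta^tM_t
&\le c^-A\Big(1+\int_0^{q_*}\frac{dq}{(1-q)^2}+\rho\int_{q_*}^{\beta}\E\tau_{q/\beta}\,\frac{dq}{q}\Big)\\
&=c^-A\big(\rho+\rho J(1)\big)=c^+A\Lambda=(1-\beta^T)W .
\end{align*}
Thus $\sum_{t\ge0}\beta^tM_t\le W$. Lemma~\ref{lem:tail} extends this bound to every shift, which is the inequality $M_t\le L_t$.

From $W=R+\beta W$ we obtain $L_t=R+\beta(L_{t+1}-M_{t+1})=R+\beta h_{t+1}L_{t+1}$. Let $B_t$ be the probability of being at level $2$ after step $t$, with $B_{-1}=0$. Because $h_t$ depends on neither the feature nor the level,
\[
B_t=h_tB_{t-1}+(1-h_t)\E\eta_t(Z_t),
\qquad\text{so}\qquad
\E f_t(Z_t)=L_tB_t-h_tL_tB_{t-1}.
\]
Multiply by $\beta^t$ and sum. All terms are bounded, and the result is
\[
\sum_t\beta^t\E f_t(Z_t)=\sum_t\beta^tB_t(L_t-\beta h_{t+1}L_{t+1})=R\sum_t\beta^tB_t . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slope}}

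(a) By \eqref{eq:pair} and $\phi\le W$, the function $u$ is nondecreasing and Lipschitz. Let $\gamma\in(\gamma_*,1)$ be a point of differentiability. Applying the right inequality of \eqref{eq:pair} to pairs $(x,\gamma)$ with $x\uparrow\gamma$ gives $u'(\gamma)\le\overline d(\gamma)\phi(\gamma)$. The left inequality gives, for $\gamma'>\gamma$,
\[
\frac{u(\gamma')-u(\gamma)}{\gamma'-\gamma}\ge\frac{\phi(\gamma)}{\rho}\sum_t\beta^t\omega_t(\beta\gamma')\,\frac{(\gamma')^t-\gamma^t}{\gamma'-\gamma}.
\]
Only terms up to the pivot of $\beta\gamma$ can be nonzero. Letting $\gamma'\downarrow\gamma$ yields $u'(\gamma)\ge\underline d(\gamma)\phi(\gamma)$.

(b) Fix $\gamma<1$ with its constant $\varepsilon$, and let $\gamma<\gamma'\le\min\{1,(1+\varepsilon)\gamma\}$. Group $\gamma'$ can reproduce the path $(\tilde X_t)$ of group $\gamma$ by improving $a_t^+-(\gamma'-\gamma)\tilde X_{t-1}$ at step $t$, where $\tilde X_{-1}=0$. This amount is nonnegative because $a_t^+\ge\varepsilon\gamma\tilde X_{t-1}$. It copies all other choices. By \eqref{eq:phi},
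\begin{equation}\label{eq:steady}
u(\gamma')-u(\gamma)\ge c^+(\gamma'-\gamma)\beta\,\E\sum_t\beta^t\tilde X_t=(\gamma'-\gamma)\,\overline d(\gamma)\phi(\gamma).
\end{equation}
Let $\gamma'\downarrow\gamma$ and combine with (a).

(c) Let $\gamma<\gamma'$ and $\Delta=J(\gamma')-J(\gamma)$. For $x\in[\gamma,\gamma']$, monotonicity gives
\[
\phi(\gamma)e^{J(\gamma)-J(x)}\le\phi(x)\le\phi(\gamma')e^{J(\gamma')-J(x)} .
\]
Multiplying by $\underline d(x)$ and integrating,
\[
\phi(\gamma)(1-e^{-\Delta})\le u(\gamma')-u(\gamma)\le\phi(\gamma')(e^{\Delta}-1).
\]
By Lemma~\ref{lem:global}, both inequalities in \eqref{eq:pair} hold. These are exactly the pairwise conditions in \eqref{eq:frontier}, so Theorem~\ref{thm:frontier} applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

As $\gamma$ runs from $\gamma_*$ to $1$, the variable $k=\rho(1-\beta\gamma)$ runs from $1$ to $1/K$, and $\overline d(\gamma)\,d\gamma=-dk/k$. Since $\beta(1-\gamma_*)\le1/\rho$, Lemma~\ref{lem:riemann} gives
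\[
\int_{1/K}^1\frac{\psi(k)}k\,dk-\frac1\rho\ \le\ J(1)\ \le\ \int_{1/K}^1\frac{\psi(k)}k\,dk .
\]
The bounds \eqref{eq:Lambda} follow from $0<\psi(k)/k\le1$ and
\[
\int_0^1\frac{\psi(k)}k\,dk=\sum_{n\ge1}\frac1{n^2(n+1)}=\frac{\pi^2}6-1 .
\]

(a) Integrating Theorem~\ref{thm:slope}(a) gives $u(1)-u(\gamma_*)\ge(\Lambda-1)\phi_0$. Since $u(\gamma_*)\ge0$, we get $W\ge u(1)+\phi(1)\ge\Lambda\phi_0$. Conversely, if $\phi_0\le W/\Lambda$, apply Theorem~\ref{thm:slope}(c) with $\phi\equiv\phi_0$ and $u=\phi_0J$.

(b) In an honest outcome the expected discounted reward is $u+\phi$. Under parity it is constant, so $\phi$ is Lipschitz and $\phi'=-u'\le-\underline d\,\phi$ almost everywhere. Hence $\phi e^J$ is nonincreasing, and $\phi(1)\le\phi(\gamma_*)e^{-J(1)}\le We^{1-\Lambda}$. Conversely, apply Theorem~\ref{thm:slope}(c) with $\phi=We^{-J}$ and $u=W-\phi$. Every track in the proof of Theorem~\ref{thm:frontier} then pays $R$ at each step.

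(c) By Theorem~\ref{thm:slope}(b), the necessity arguments in (a) and (b) apply with $\overline d$ in place of $\underline d$. Its integral over $[\gamma_*,1]$ is $\ln K$. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

Fix $\gamma$, and put $q=\beta\gamma$, $y_t=A\gamma^{\,t\bmod T}$ and $w_t=c^-\omega^T_{t\bmod T}(q)$. Telescoping and $\rho\le1/(1-q)$ give
\[
\sum_{t<T}q^t\omega_t^T(q)=\min\{S_T(q),\rho(1-q^T)\}=\rho(1-q^T).
\]
Thus $p_t=c^+$ at the start of every cycle, and $w$ is a price sequence by Lemma~\ref{lem:tail}.

The number $w_t$ is a supergradient of $f_t$ at $y_t$. At the start of a cycle this holds because every number in $[0,c^-]$ is a supergradient of $f_0$ at $A$. At other steps, $w_t$ is the value at $y_t$ of the nonincreasing integrand defining $f_t$, including the factor $c^-$. So $f_t(Z_t)\le f_t(y_t)+w_t(Z_t-y_t)$. By \eqref{eq:credit} and Lemma~\ref{lem:price}, every policy satisfies
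\[
U\le\sum_t\beta^t\big(f_t(y_t)-w_ty_t\big).
\]
The stated policy is honest, has $Z_t=y_t$, and improves only when $p_t=c^+$. It therefore attains this bound. Its improvement is
\[
\phi(\gamma)=\sum_t\beta^tw_ty_t=c^+A\,\frac{1-q^T}{1-\beta^T}=(1-q^T)\frac W\Lambda .
\]
For $T=\infty$ we have $\phi\equiv W/\Lambda$ and $0\le u\le W-\phi=(\Lambda-1)W/\Lambda$. Both bounds of Theorem~\ref{thm:main}(a) are thus attained. \qed

\subsection{Proof of Theorem~\ref{thm:longterm}}

For an optimal policy, let $C_t=c^+\E\sum_{s\ge t}\beta^{s-t}a_s^+$. Stopping all effort at step $t$ leaves earlier payoffs unchanged and gives a nonnegative payoff afterwards. The expected payoff of the optimal policy from step $t$ on is therefore nonnegative, so $C_t\le W$. Since $c^+\E a_t^+=C_t-\beta C_{t+1}$,
\[
(1-\gamma)c^+\sum_{t<H}\E\tilde X_t\le c^+\sum_{t<H}\E a_t^+\le C_0+(1-\beta)\sum_{t=1}^{H-1}C_t\le W+HR .
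\]
This proves $\hat x\le x^*(\gamma)$. In the outcome of Theorem~\ref{thm:design}, $\hat x=AS_T(\gamma)/T$. Substituting the value of $A$ gives the formula. \qed

\subsection{Proof of Theorem~\ref{thm:curves}}

Let $c\le c^+$ be the agent's improvement cost and put $G(t)=\beta^tg(t)$. The hypothesis implies that $g$ is nonincreasing. For a sequence $a$ of improvements, define
\[
F(a)=\sum_t\beta^t\big(f_t(\tilde X_t)-ca_t\big).
\]
Each $f_t$ is nondecreasing and $c^-$-Lipschitz. By \eqref{eq:credit}, every policy therefore has $U\le\E F(a^+)$, with equality for honest policies.

The function $F$ has a maximizer. Indeed, if $s$ is the first index with $a_s>W/c$, then setting all coordinates above $W/c$ to zero saves more than $\beta^sW$ and loses at most $\sum_{t\ge s}\beta^tM_t\le\beta^sW$. We may thus restrict to $[0,W/c]^{\mathbb N}$. In the product topology this set is compact and $F$ is continuous on it. Hence an honest optimal policy exists, and under any optimal policy $a^+$ maximizes $F$ almost surely. It remains to show that every maximizer has $a_0\ge A$.

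Choose $n\ge1$ and $\xi\in[0,1)$ such that $G(n)>0$ and $\sum_{t<n}G(t)+\xi G(n)=\rho$. We claim that the right derivatives satisfy
\begin{equation}\label{eq:slopes}
f_t'=c^-\ \text{ on }[0,Ag(t))\ \text{ for }t<n,
\qquad
f_n'>c^-\xi\ \text{ on }[0,Ag(n)).
\end{equation}
This is clear for $t=0$, and also at $z=0$, where every slope is $c^-$. Let $1\le t\le n$ and $0<z<Ag(t)$, and put $q=\beta(z/A)^{1/t}$, so that $f_t'(z)=c^-\omega_t(q)$. For $1\le j\le t$ we have $q<\beta g(t)^{1/t}\le\beta g(j)^{1/j}$, and hence $q^j<G(j)$. If $t<n$, it follows that $S_{t+1}(q)\le\rho$ and $\omega_t(q)=1$. If $t=n$, then $\rho-S_n(q)$ is positive and at least $\xi G(n)$, while $q^n<G(n)$. So $\omega_n(q)>\xi$, proving \eqref{eq:slopes}.

Suppose a maximizer has $a_0<A$. Let $s\ge1$ be the first later step with $a_s>0$, or $s=\infty$ if there is none. For $t<s$ we have $\tilde X_t=a_0g(t)$.

If $s>n$, then by \eqref{eq:slopes} a small increase in $a_0$ raises $F$ at a rate of at least
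\[
\sum_{t\le n}G(t)f_t'(a_0g(t))-c>c^-\rho-c\ge0,
\]
a contradiction.

If $s\le n$, move a small amount $\delta$ of improvement from step $s$ to step $s-1$. The attribute at step $s-1$ rises by $\delta$, where the slope is $c^-$. The attribute at step $s+j$ falls by $\delta(g(j)-g(j+1))$, where the slope is at most $c^-$. So $F$ rises by at least
\[
\beta^{s-1}\delta\Big(c^--c^-\sum_{j\ge0}\beta^{j+1}\big(g(j)-g(j+1)\big)-(1-\beta)c\Big)
=\beta^{s-1}\delta(1-\beta)\Big(c^-\sum_tG(t)-c\Big)>0,
\]
again a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:ladder}}

Let $q=\beta\gamma$, and let $n\le N-1$ be its pivot. Then $\gamma\le\gamma_j$ for $j\le n$, and $\gamma\ge\gamma_j$ for $j>n$. Consider the plan that improves by $A_N=\mu_0$ at step $0$ and games $\mu_j-A_N\gamma^j\ge0$ at steps $1\le j\le n$. It passes all $N$ tests in succession. Its cost is $\sum_j\beta^jw_j\mu_j$, where
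\[
w_0=c^-\big(\rho-qS_n(q)\big),\qquad w_1=\dots=w_n=c^-,\qquad w_j=0\quad(j>n).
\]
The pivot inequalities give $0<w_0\le c^-$. Also $p_0=c^+$, and $p_j\le c^-S_n(q)<c^+$ for $j\ge1$. So $w$ is a price sequence. A promotion at step $t$ is worth $\beta^t\bar r$, where $\bar r=r/(1-\beta)$. The plan therefore earns $\Pi_N$, where
\[
\Pi_l:=\sum_{j<l}\beta^j(\bar r-w_j\mu_j).
\]

Now take any path, with promotions at steps $s_0<\dots<s_{l-1}$. Placing the price $w_j$ at step $s_j$ for $j<l$, and zero elsewhere, again gives a price sequence, because $s_i-s_j\ge i-j$ for $i\ge j$. By Lemma~\ref{lem:price}, the payoff of the path is at most
\[
\sum_{j<l}\beta^{s_j-j}\cdot\beta^j(\bar r-w_j\mu_j).
\]
The factors $\beta^{s_j-j}\in[0,1]$ are nonincreasing. By summation by parts, this expression is a convex combination of $\Pi_0,\dots,\Pi_l$. The thresholds $\mu_j$ are nonincreasing and $\sum_{j<N}\beta^j(\bar r-c^-\mu_j)=0$. Hence, for every $i\le N$,
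\[
\Pi_N-\Pi_i\ge\sum_{j=i}^{N-1}\beta^j(\bar r-c^-\mu_j)\ge0 .
\]
So the plan is optimal.

Finally, let $j\ge1$ and $0<y<(\beta\gamma_j)^j$. Then
\[
\rho\ge S_j(\beta\gamma_j)\ge\sum_{i<j}y^{i/j}\ge j\int_0^1y^x\,dx=\frac{j(1-y)}{\ln(1/y)} .
\]
For a given $y$, at most $\rho\ln(1/y)/(1-y)$ indices $j\ge1$ can thus have $(\beta\gamma_j)^j>y$. Integrating over $y$,
\[
\sum_{j<N}(\beta\gamma_j)^j\le1+\rho\int_0^1\frac{\ln(1/y)}{1-y}\,dy=1+\frac{\rho\pi^2}{6}.
\]
Since $c^+A_N=\rho W_N/\sum_{j<N}(\beta\gamma_j)^j$, the bound follows. \qed

\end{document}
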